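\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On the Memory Needed to Combine Tensor Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sum $f+g$ of convex functions on $\R^d$ with Lipschitz derivatives of orders $q$ and $p$. Tensor sliding calls the oracle of the easier summand $f$ about as rarely as if $f$ were minimized alone. To do so it keeps a Taylor polynomial of $f$ between the calls, whereas a tensor method for one function keeps only a few vectors. We determine how much memory this separation of complexities requires. For $q\ge2$ and fixed accuracy, the threshold is $\Theta(d^{2\lfloor q/2\rfloor})$ bits. Above it, the complexities separate. Below it, every randomized method has to call $f$ as often, up to a constant, as is needed to minimize the harder summand. This holds even if $f$ is a polynomial that one call reveals completely and $e^{o(d)}$ calls to $g$ are allowed. The proof builds convex polynomials of degree $2k$ that encode a table of about $d^{2k-1}$ independent vectors.
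\end{abstract}

\section{Introduction}
Suppose that optimal tensor methods minimize $f$ in $N_f$ oracle calls and $g$ in $N_g\gg N_f$ calls. Kamzolov, Gasnikov and Dvurechensky \cite{kgd} showed, for summands with the same order of smoothness, that $f+g$ can be minimized with $\tilde O(N_f)$ calls to $f$ and $\tilde O(N_g)$ calls to $g$. For first-order oracles such results are known as gradient sliding \cite{lan,lo,ivanova}.

The higher-order combination differs from the first-order one in a way that oracle counts do not show. A tensor method for one function uses each tensor once and passes a few vectors to the next iteration. Gradient sliding also carries only a few vectors. The framework of \cite{kgd}, however, carries the Taylor polynomial of $f$ through its whole inner loop. For order $q$ this is about $d^q$ numbers. \textit{Is this storage necessary, or can two tensor methods that each remember little be combined, with separated complexities, into a method that remembers little?} A closely related question is how long the messages must be if $f$ is held by another machine that we wish to contact only $\tilde O(N_f)$ times.

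There is reason to hope for compression. A linearly convergent inner loop needs the nonlinear part of $f$ only up to a constant factor. Moreover, a sum of $2k$-th powers of linear forms is approximated within a constant factor by $O(d^k\log d)$ such powers \cite{blm}. We show that the hope fails. Put $k=\lfloor q/2\rfloor$ and let $q\ge2$.

First, we give two methods with counted memory (Theorem~\ref{th:upper}). With $\tilde O(d)$ bits, $\tilde O(N_g)$ calls to both oracles suffice. With $\tilde O(d^{2k})$ bits, the number of calls to $f$ drops to $\tilde O(1+N_f)$. These methods are assembled from known ideas. In particular, the observation that a top derivative of odd order can be dropped is due to Nesterov \cite{superfast} and to Ahookhosh and Nesterov \cite{an}.

Second, as our main result, we prove that nothing in between helps (Theorem~\ref{th:lower}). With $o(d^{2k})$ bits, $\Omega(N_g)$ calls to $f$ are necessary. So separation costs order $d^2$ bits for $q=2,3$, order $d^4$ bits for $q=4,5$, and so on. The bound covers every encoding of $f$, including sketched, low-rank and quantized tensors.

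Memory lower bounds in convex optimization were asked for in \cite{ws19} and proved in \cite{mssv,bzj,cp,mns}. They concern first-order oracles and stop at about $d^2$ bits, which suffice for cutting-plane methods. For sums of quadratics, Arjevani and Shamir \cite{as} proved a bound of order $d^2$ bits for one round of communication, and multi-round bounds under a span assumption. Dorn \cite{dorn} bounds the loss from withholding the higher derivatives of a single function, and finds the same pairing of even and odd orders. There the type of the answer is restricted rather than its length. We know of no earlier memory lower bound of order $d^{2+\Omega(1)}$ for convex minimization at fixed accuracy.

\section{Problem Statement and Preliminaries}
We use the Euclidean norm on $\R^d$ and the induced norm on tensors. For a symmetric tensor $A$ of order $j$ it equals $\max_{\|h\|=1}|A[h]^j|$. The problem is
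\begin{equation}\label{problem}
\min_{x\in\R^d} F(x)=f(x)+g(x),
\end{equation}
where $f$ and $g$ are convex, $D^qf$ is $L_{q,f}$-Lipschitz, $D^pg$ is $L_{p,g}$-Lipschitz, $p,q\ge1$, and $F$ has a minimizer of norm at most $R$. We seek $x$ with $F(x)-F^*\le\e$. The two complexities are
\[
N_f=\left(\frac{L_{q,f}R^{q+1}}{\e}\right)^{\frac2{3q+1}},\qquad
N_g=\left(\frac{L_{p,g}R^{p+1}}{\e}\right)^{\frac2{3p+1}}.
\]
To count bits we need a known bound $\Gamma\ge\max\{2,N_f,N_g\}$ on the size of the data:
\begin{equation}\label{size}
R^j\|D^jf(x)\|\le\Gamma\e\quad(1\le j\le q),\qquad R\|\nabla g(x)\|\le\Gamma\e\qquad\text{for }\|x\|\le R.
\end{equation}
Constants $c,C>0$ depend only on the orders of smoothness. The symbols $\tilde O,\tilde\Theta$ hide such constants and powers of $\log\Gamma$. Nothing hidden depends on $d$.

\begin{definition}
A \emph{method with $M$ bits of memory} has a state in $\{0,1\}^M$. At each step it uses the state, the step number and a random seed to choose a point. It then outputs this point, or calls there the oracle of $f$, of $g$, or of both. The oracles return all derivatives up to order $q$ and $p$, respectively. The next state is any measurable function of the state, the step number, the seed and the answers.
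\end{definition}

Thus computation and workspace within a step are free. We count only what is carried between calls. The lower bound holds for a larger class of methods.

\begin{definition}
A \emph{method with $M$-bit messages} has unlimited memory, a random seed and the oracle of $g$. A call to $f$ returns $M$ bits. They are computed, by any measurable rule of the method's choice, from the entire function $f$ and everything the method has seen.
\end{definition}

A method with $M$ bits of memory is a special case. At a step that involves $f$, call $g$ first if needed, and let the message be the next state.

For the upper bounds we use an accelerated envelope of Monteiro--Svaiter type \cite{ms}. It combines the ball restriction of \cite{ball} with the damped update of \cite{damp}. Let $\Phi$ be $\lambda$-strongly convex and $G$-Lipschitz on a compact convex set $Q$ of diameter at most $D$.

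\begin{algorithm}[h]
\caption{One stage of the envelope}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in Q$, a bound $\Delta\ge\Phi(x_0)-\min_Q\Phi$, an integer $N\ge1$, a precision $\xi$.
\STATE Set $z_0=x_0$, $\tau=1/N$, $\rho=D/\sqrt N$, $\Lambda=\max\{\lambda,\Delta/D^2\}$.
\FOR{$t=0$ \TO $400N-1$}
\STATE For $\mu=1,2,4,\dots$ find $z\in Q$ within distance $\xi$ of the solution of
\begin{equation}\label{sub}
\min_{u\in Q,\ \|u-z_t\|\le\rho}\ \Phi((1-\tau)x_t+\tau u)+\frac{\mu\Lambda}2\|u-z_t\|^2,
\end{equation}
and accept the first $\mu$ for which $\|z-z_t\|\le\rho/2$.
\STATE Set $z_{t+1}=z$ and $x_{t+1}=x_t+\frac\tau\mu(z-x_t)$.
\ENDFOR
\RETURN the average of the points $x_t$ at which $\mu=1$ was accepted.
\end{algorithmic}
\end{algorithm}

Below, to \emph{solve} a problem means to reach accuracy $\Gamma^{-C}$ for a prescribed constant $C$.

\begin{lemma}\label{lem:env}
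Let $G,N,D^{\pm1},\lambda^{\pm1}\le\Gamma^{O(1)}$. Restarts of Algorithm~\ref{alg} reduce solving $\min_Q\Phi$ to solving, one after another, $\tilde O(N)$ problems
\[
\min_{y\in Q'}\ \Phi(y)+\frac{\lambda'}2\|y-y'\|^2,\qquad
\operatorname{diam}Q'\le2DN^{-3/2},\qquad \lambda N^2\le\lambda'\le\Gamma^{O(1)},
\]
where $Q'\subset Q$ is compact and convex and $y'\in Q'$. The reduction makes no oracle calls. It stores $O(1)$ points and counters.
\end{lemma}
The proof is in Appendix~\ref{app:env}.

\section{Combination with Bounded Memory}
The subproblems of Lemma~\ref{lem:env} are solved with a model that contains no odd derivative except the gradient. Let $\varphi$ be convex on $\R^d$ with $L$-Lipschitz $r$-th derivative. For a convex set $Q$ of diameter at most $D$, put $\delta=LD^{r-1}$ and
\[
\Psi(\varphi,x;y)=\varphi(x)+\la\nabla\varphi(x),y-x\ra
+2\sum_{\substack{2\le j\le r\\ j\text{ even}}}\frac{D^j\varphi(x)[y-x]^j}{j!}+\delta\|y-x\|^2.
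\]

\begin{lemma}\label{lem:model}
For $x\in Q$, the function $\Psi(\varphi,x;\cdot)$ is convex and majorizes $\varphi$ on $Q$. For $y\in Q$ and $0\le t\le c$,
\begin{equation}\label{model}
\Psi(\varphi,x;x+t(y-x))\le(1-t)\varphi(x)+t\varphi(y)+Ct^2\delta\|y-x\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For $\|h\|\le D$ let $\beta(h)=\varphi(x+h)-\varphi(x)-\la\nabla\varphi(x),h\ra\ge0$ and $\omega(h)=\sum_{j=2}^rD^j\varphi(x)[h]^j/j!$. The nonlinear part of $\Psi$ is $\omega(h)+\omega(-h)+\delta\|h\|^2$. Taylor's formula gives $|\beta(h)-\omega(h)|\le\delta\|h\|^2/2$ and $\nabla^2\omega(h)\succeq-\delta I$. So this part is convex and is at least $\beta(h)+\beta(-h)\ge\beta(h)$.

Now take $h=y-x$. For $t\in[0,1]$ we have $0\le\beta(th)\le\beta(h)$, so $|\omega(th)|\le\beta(h)+\delta\|h\|^2$. All norms on univariate polynomials of degree at most $r$ are equivalent. Hence each coefficient of $t\mapsto\omega(th)$ has absolute value at most $C(\beta(h)+\delta\|h\|^2)$, and
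\[
\Psi(\varphi,x;x+th)\le\varphi(x)+t\la\nabla\varphi(x),h\ra+Ct^2(\beta(h)+\delta\|h\|^2).
\]
For $Ct\le1$ this gives \eqref{model}.
\end{proof}

Let $w$ be $\lambda$-strongly convex on a compact convex $Q$, with $\delta=O(\lambda)$, and consider the iteration
\begin{equation}\label{iter}
x^+=\arg\min_{y\in Q}\{\Psi(\varphi,x;y)+w(y)\}.
\end{equation}
Use \eqref{model} with $y$ the minimizer of $\varphi+w$. For a small constant $t$, the gain $t(1-t)\lambda\|y-x\|^2/2$ from strong convexity absorbs the last term. So \eqref{iter} multiplies the gap of $\varphi+w$ by at most $1-t$, and $O(\log\Gamma)$ iterations solve the problem. The same argument applies when two summands are replaced by their models at once, as in the multi-composite method of \cite{kgd}.

\begin{theorem}\label{th:upper}
Let $k=\lfloor q/2\rfloor$. An $\e$-solution of \eqref{problem} is found by deterministic methods with
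\begin{enumerate}
\item[(a)] $O(d\log\Gamma)$ bits of memory and $\tilde O(1+N_f+N_g)$ calls to each oracle;
\item[(b)] $O((d+d^{2k})\log\Gamma)$ bits of memory, $\tilde O(1+N_f)$ calls to $f$, and $\tilde O(1+N_f+N_g)$ calls to $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
Rescale so that $R=\e=1$. It suffices to minimize $\Phi=F+\frac12\|\cdot\|^2$ on the unit ball to accuracy $1/2$. Here $\lambda=1$ and $D=2$. For $N\ge\max\{1,N_f\}$ we have
\begin{equation}\label{cond}
L_{q,f}(8N^{-3/2})^{q-1}\le8^{q-1}N^2,
\end{equation}
and the analogous inequality holds for $g$.

(a) Apply Lemma~\ref{lem:env} with $N=\lceil1+N_f+N_g\rceil$. Each subproblem has diameter at most $4N^{-3/2}$ and an $N^2$-strongly convex quadratic part. By \eqref{cond}, it is solved by $O(\log\Gamma)$ iterations \eqref{iter} with both $f$ and $g$ replaced by models. An iteration calls both oracles at one point and keeps only the new point.

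(b) Apply Lemma~\ref{lem:env} with $N=\lceil1+N_f\rceil$. Solve each subproblem by $O(\log\Gamma)$ iterations \eqref{iter} with $\varphi=f$, including $g$ in $w$. An iteration calls $f$ once and stores its gradient and its even derivatives, which have order at most $2k$.

The minimization in \eqref{iter} needs no further calls to $f$. To carry it out, apply Lemma~\ref{lem:env} again, with $\lambda=N^2/2$ and $N'=\lceil(1+N_g)/N\rceil$. The new subproblems have diameter at most $8(NN')^{-3/2}$. Their part other than $g$ is stored and is $(NN')^2/2$-strongly convex. By \eqref{cond} for $g$, each is solved by $O(\log\Gamma)$ iterations \eqref{iter} with $\varphi=g$. Each of these calls $g$ once and keeps only the new point. In total there are $\tilde O(N)$ calls to $f$ and $\tilde O(NN')$ calls to $g$.

The rounding of the stored objects is treated in Appendix~\ref{app:bits}.
\end{proof}

\section{Convex Polynomials with Many Terms}
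Consider a sum of $n$ terms $\la a_j,x\ra^{2k}$ with random unit vectors $a_j$. On the unit sphere its mean has order $n/d^k$, which exceeds every single term once $n\gg d^k$. Subtracting the mean makes the terms visible again, but it may destroy convexity. The next lemma shows that the loss of convexity stays small until $n$ approaches $d^{2k-1}$.

We use the following case of \cite[Theorem 2.1]{acs}. If $a_1,\dots,a_n$ are independent and uniform on $\{\pm1\}^d$, and $r\ge2$ is an integer, then
\begin{equation}\label{conc}
\E\|S_r\|\le C_r(\sqrt{nd}+d^{r/2}),\qquad S_r=\sum_{j=1}^n\left(a_j^{\otimes r}-\E a_j^{\otimes r}\right).
\end{equation}
For $r=2k$ the term $d^{r/2}$ is too large for our purpose. We remove it from the lower bound on the Hessian by the smoothing argument that Oliveira \cite{oliveira} used for quadratic forms.

\begin{lemma}\label{lem:poly}
Let $k\ge1$, $1/d\le\eta\le1$ and $n\le\eta^2d^{2k-1}$. With $a_j$ as above, put
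\[
P(x)=d^{-k}\sum_{j=1}^n\left(\la a_j,x\ra^{2k}-\E\la a_j,x\ra^{2k}\right).
\]
There is $C_1=C_1(k)\ge1$ such that, with probability at least $0.98$,
\[
\|D^{2k}P\|\le C_1\qquad\text{and}\qquad\nabla^2P(x)\succeq-C_1\eta\|x\|^{2k-2}I\quad\text{for all }x.
\]
Also, for each fixed $x$, $|P(x)|\le C_1\eta\|x\|^{2k}$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Khintchine's inequality gives $\E P(x)^2\le Cnd^{-2k}\|x\|^{4k}$, so the last claim follows from Chebyshev's inequality. By \eqref{conc} and Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{moments}
\|S_{2k}\|\le Cd^k,\qquad\|S_r\|\le C\eta d^k\quad(2\le r\le2k-2).
\end{equation}
The first of these bounds controls $D^{2k}P$.

For the Hessian put $Z_j(x,y)=\la a_j,x\ra^{2k-2}\la a_j,y\ra^2\ge0$, $\zeta=1/(\eta d^{k-1})$, and
\[
W(x,y)=\zeta\sum_j(\E Z_j-Z_j)-\frac{n\zeta^2}2\E Z_1^2.
\]
Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\E e^{W(x,y)}\le1$ for all $x,y$. Let $\nu_{x,y}$ be the Gaussian measure on $\R^{2d}$ with mean $(x,y)$ and covariance $I/d$. With probability at least $0.99$ we have $\int e^Wd\nu_{0,0}\le100$.

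For unit $x,y$, the relative entropy of $\nu_{x,y}$ with respect to $\nu_{0,0}$ is $d$. On the event above, the Gibbs variational inequality therefore gives
\[
\int W\,d\nu_{x,y}\le d+\ln100\qquad\text{for all unit }x,y.
\]
Next, $\E Z_1(x',y')^2\le C\|x'\|^{4k-4}\|y'\|^4$, and the integral of this bound against $\nu_{x,y}$ is at most $C$. Writing $\bar Z_j=\int Z_j\,d\nu_{x,y}$, we obtain
\begin{equation}\label{smoothed}
\sum_j(\E\bar Z_j-\bar Z_j)\le Cd/\zeta+Cn\zeta\le C\eta d^k.
\end{equation}
Because $\|a_j\|^2=d$, we have
\[
\bar Z_j=(\la a_j,y\ra^2+1)\,\E_\chi(\la a_j,x\ra+\chi)^{2k-2},\qquad\chi\sim\mathcal N(0,1).
\]
Thus $\bar Z_j-Z_j(x,y)$ is a combination of monomials $\la a_j,x\ra^i\la a_j,y\ra^l$ with $i,l$ even and $i+l\le2k-2$. Its coefficients depend only on $k$. By \eqref{moments}, inequality \eqref{smoothed} remains true with $Z_j(x,y)$ in place of $\bar Z_j$. Finally,
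\[
D^2P(x)[y]^2=2k(2k-1)d^{-k}\sum_j(Z_j-\E Z_j)\ge-C\eta
\]
for all unit $x,y$, and homogeneity completes the proof.
\end{proof}

\section{Lower Bound on Memory}
\begin{theorem}\label{th:lower}
Let $k,p\ge1$ and $\alpha=6k+3p+5$. There is $c\in(0,1)$ with the following property. Let $L,L_{p,g},R,\e>0$, and let the integers $N\ge1$, $d$, $M$, $K$ satisfy
\[
N\le c\min\left\{N_g,\left(\frac{LR^{2k}}\e\right)^{\frac1{3k-1}}\right\},\qquad
d\ge\frac{N^\alpha}c,\qquad M\le\frac{c\,d^{2k}}{N^\alpha},\qquad K\le e^{cd/N^\alpha}.
\]
Take any randomized method with $M$-bit messages that makes fewer than $N$ calls to $f$ and at most $K$ calls to $g$. Then there are a convex homogeneous polynomial $f$ of degree $2k$ with $\|D^{2k}f\|\le L$, and a convex $g$ with $L_{p,g}$-Lipschitz $p$-th derivative, such that $F$ has a minimizer of norm at most $R$ and the output has error greater than $\e$ with probability at least $0.9$. These functions satisfy \eqref{size} with $CN^\alpha$ in place of $\Gamma$.
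\end{theorem}

The instance is a chain of hidden directions whose links alternate between the summands, as in \cite{as,ws16}. Distant queries are made useless at the price of a small convex penalty; compare \cite[Section 3]{dorn}. The new element is that the links of $f$ are hidden among about $d^{2k-1}$ decoys. Only $g$ tells which link comes next, and only $f$ tells where it leads. This forces a form of pointer chasing \cite{nw}.

\subsection{The instance}
Put $s(x)=\sqrt{1+\|x\|^2}$ and
\begin{gather*}
\kappa=N^{3/2},\qquad\gamma=\frac1{4(12^{p+1}+2\cdot12^{2k})},\qquad R_0=\gamma^{-\frac1{p+1}},\\
\theta=\frac\gamma{(8\kappa)^{p+1}},\qquad\eta=\frac{\gamma N}{C_1\kappa^{2k}},\qquad m=\left\lceil\frac{\eta^2d^{2k-1}}N\right\rceil.
\end{gather*}
Split the coordinates into two blocks of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. The \emph{table} consists of independent vectors $u_{tj},v_{tj}$, for $1\le t\le N$ and $1\le j\le m$. Each $u_{tj}$ has independent uniform entries $\pm d^{-1/2}$ on the first block and zeros on the second. Each $v_{tj}$ is defined in the same way with the blocks exchanged. Independently, choose uniform indices $J_1,\dots,J_N\in\{1,\dots,m\}$, and write $u_t=u_{tJ_t}$ and $v_t=v_{tJ_t}$.

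Let $P$ be the polynomial of Lemma~\ref{lem:poly} built from the $n=N(m-1)$ vectors $\sqrt d\,(u_{tj}-v_{tj})$ with $j\ne J_t$. Define
\begin{align*}
f(x)&=\frac1N\sum_{t=1}^N\big(\kappa\la u_t-v_t,x\ra\big)^{2k}+\phi(x),&
\phi(x)&=\gamma\|x\|^{2k}+\frac{\kappa^{2k}}NP(x),\\
g(x)&=\frac1N\sum_{t=1}^N\max\{\psi_t(x),0\}^{p+1}+\gamma s(x)^{p+1},&
\psi_t(x)&=\ell_t(x)-2\kappa\theta s(x),
\end{align*}
where $\ell_1(x)=4N-\kappa\la u_1,x\ra$ and $\ell_t(x)=\kappa\la v_{t-1}-u_t,x\ra$ for $t\ge2$.

Every pair of the table, selected or not, enters $f$ with the same coefficient. Hence \emph{$f$ depends on the table but not on $J_1,\dots,J_N$}. We say that $x$ \emph{hits} a vector $w$ if $|\la w,x\ra|\ge\theta s(x)$.

\begin{lemma}\label{lem:inst}
With probability at least $0.96$, all of the following hold.
\begin{enumerate}
\item[(i)] $f$ is convex and $\|D^{2k}f\|\le CN^{3k-1}$.
\item[(ii)] $g-\frac\gamma2s^{p+1}$ is convex, and $D^pg$ is $CN^{(3p+1)/2}$-Lipschitz.
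\item[(iii)] $F$ has a minimizer of norm at most $R_0$, and every $x$ with $F(x)-F^*\le1/2$ hits $v_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be the Gram matrix of $u_1,v_1,\dots,u_N,v_N$. We have $\E\|H-I/2\|_{\rm Frob}^2\le4N^2/d$, so $I/4\preceq H\preceq I$ with probability at least $0.99$. On this event, for every unit $h$,
\begin{equation}\label{bessel}
\sum_t\la u_t-v_t,h\ra^2\le2,\qquad\sum_t\la\nabla\ell_t,h\ra^2\le2\kappa^2.
\end{equation}
Also, the shortest vector $x^\circ$ with $\la u_t,x^\circ\ra=\la v_t,x^\circ\ra=4/\sqrt N$ for all $t$ has $\|x^\circ\|^2\le128$. In particular $s(x^\circ)\le12$.

The vector $x^\circ$ is independent of $P$. The hypotheses of Lemma~\ref{lem:poly} hold by the choice of $m$ and the bound on $d$. We assume its conclusions, the last one at $x^\circ$. The total probability of failure is at most $0.04$.

(i) We have $\nabla^2\|x\|^{2k}\succeq2k\|x\|^{2k-2}I$ and $C_1\eta\kappa^{2k}/N=\gamma$. Hence $\phi$ is convex, and so is $f$. Since $\phi$ and $\nabla\phi$ vanish at zero, $\phi\ge0$. By \eqref{bessel} and Lemma~\ref{lem:poly}, $\|D^{2k}f\|\le C\kappa^{2k}/N=CN^{3k-1}$.

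(ii) The function $g$ is $C^p$. Each $\psi_t$ is strictly concave, so it has at most two zeros on any line. It is therefore enough to bound the derivatives of $g$ at points where no $\psi_t$ vanishes.

We have $|\ell_t|\le5\kappa s$. Where $\psi_t>0$, it follows that
\[
\nabla^2(\psi_t^{p+1})\succeq-(p+1)(5\kappa s)^p\,2\kappa\theta\,\nabla^2s
\succeq-\frac\gamma2(p+1)s^p\nabla^2s\succeq-\frac\gamma2\nabla^2(s^{p+1}).
\]
Averaging over $t$ proves the convexity claim.

On a line with unit speed, $s$ has the form $\sqrt{b^2+z^2}$, which is homogeneous of degree one in $(b,z)$. Hence $\|D^js\|\le C_js^{1-j}$ for all $j\ge0$. The functions $\ell_t/\kappa$ satisfy the same bounds. By the Leibniz rule, a product of $p+1$ such functions has a bounded derivative of order $p+1$. Expanding $\psi_t^{p+1}=\kappa^{p+1}(\ell_t/\kappa-2\theta s)^{p+1}$, we get for unit $h$
\[
\left|D^{p+1}(\psi_t^{p+1})[h]^{p+1}\right|\le(p+1)!\,|\la\nabla\ell_t,h\ra|^{p+1}+C\kappa^{p+1}\theta.
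\]
By \eqref{bessel} and $\theta\le1/N$, this gives $\|D^{p+1}g\|\le C\kappa^{p+1}/N=CN^{(3p+1)/2}$.

(iii) Both sums over $t$ vanish at $x^\circ$, so
\[
F(x^\circ)\le\gamma12^{p+1}+2\gamma12^{2k}=1/4.
\]
Since $F\ge\gamma s^{p+1}$, a minimizer exists. Any $x$ with $F(x)-F^*\le1/2$ has $F(x)\le1$. Thus $s(x)\le R_0$, and consequently $2\kappa\theta s(x)\le1$.

All parts of $F$ are nonnegative, so Jensen's inequality gives $\sum_t\kappa\la u_t-v_t,x\ra\le N$ and $\sum_t\psi_t(x)\le N$. Adding these and telescoping,
\[
4N-\kappa\la v_N,x\ra=\sum_t\big(\ell_t(x)+\kappa\la u_t-v_t,x\ra\big)\le2N+2N\kappa\theta s(x)\le3N.
\]
Therefore $\kappa\la v_N,x\ra\ge N>\kappa\theta s(x)$.
\end{proof}

\subsection{One link per message}
\begin{lemma}\label{lem:info}
The output of the method hits $v_N$ with probability at most $0.02$.
\end{lemma}
\begin{proof}
Fix the seed. We may assume that the method is defined, and respects its budgets, on all sequences of answers. Let \emph{phase $i$}, for $1\le i\le N$, be the part of the run in which exactly $i-1$ messages have been received.

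Consider a modified run in which the calls to $g$ in phase $i$ are answered with the terms $t>i$ omitted. Let $X_i$ be the list of points queried in phase $i$ of this run, together with the output if it is produced in that phase. Then $|X_i|\le K+1$. For $t\ge i$, let $B_{it}$ be the event that some point of $X_i$ hits $v_t$, or that $t>i$ and some point of $X_i$ hits $u_t$.

If $t\ge2$ and $x$ hits neither $v_{t-1}$ nor $u_t$, then $\psi_t<0$ near $x$. So if no $B_{it}$ occurs, the omitted terms vanish near every query. By induction the true run then equals the modified run, and its output does not hit $v_N$. It remains to show that $\Pr(B_{it})\le0.02/N^2$.

Let $\sigma$ be the string of the first $i-1$ messages of the modified run, padded if the run stops earlier. It takes at most $2^{NM}$ values. We use two facts:
\begin{itemize}
\item $\sigma$ is a function of the table and $J_1,\dots,J_{i-1}$;
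\item $X_i$ is a function of $\sigma$ and $u_1,v_1,\dots,u_{i-1},v_{i-1},u_i$.
\end{itemize}
Condition on all $J_{t'}$, $u_{t'j}$ and $v_{t'j}$ with $t'\ne t$. For a fixed string $\sigma'$, call the index $j$ \emph{exposed} if $B_{it}$ would occur with messages $\sigma'$ and $J_t=j$. This event depends only on the pair $(u_{tj},v_{tj})$, so these events are independent over $j$.

The list in question never depends on $v_{tj}$, and it depends on $u_{tj}$ only if $t=i$. By Hoeffding's inequality, each index is therefore exposed with probability at most
\[
\pi=4(K+1)e^{-d\theta^2/2}.
\]
Put $b=\lceil m/(100N^2)\rceil$. The probability that some string exposes at least $b$ indices is at most
\begin{equation}\label{union}
2^{NM}\binom mb\pi^b\le2^{NM}(100eN^2\pi)^b.
\end{equation}
Up to constants, $\theta^2$ is $N^{-3p-3}$ and $\eta^2$ is $N^{2-6k}$. So for small $c$ the hypotheses of Theorem~\ref{th:lower} give
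\[
100eN^2\pi\le e^{-d\theta^2/4},\qquad
NM\le\frac{\eta^2\theta^2d^{2k}}{800N^3}\le\frac{b\,d\theta^2}8,\qquad
e^{-d\theta^2/8}\le\frac{0.01}{N^2}.
\]
Hence \eqref{union} is at most $e^{-bd\theta^2/8}\le0.01/N^2$.

Outside this event, the actual string $\sigma$ exposes at most $b-1\le m/(100N^2)$ indices. The set of these indices is determined without $J_t$, which is uniform and independent. So $J_t$ is exposed with probability at most $0.01/N^2$. Adding the two probabilities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The event of Lemma~\ref{lem:inst} does not involve the seed. Given this event, the output hits $v_N$ with probability at most $0.02/0.96<0.1$. So for some fixed instance satisfying (i)--(iii), the error exceeds $1/2$ with probability at least $0.9$.

Apply this to the rescaled method, and replace $f(x)$ and $g(x)$ by $2\e f(R_0x/R)$ and $2\e g(R_0x/R)$. The minimizer then has norm at most $R$, and the error exceeds $\e$. The two smoothness constants are at most
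\[
C\e R^{-2k}N^{3k-1}\le L\qquad\text{and}\qquad C\e R^{-p-1}N^{(3p+1)/2}\le L_{p,g}.
\]
Before rescaling, on the ball of radius $R_0$, all derivatives of $f$ are bounded by $CN^{3k-1}$ and $\|\nabla g\|\le C\kappa^{p+1}$. This gives \eqref{size}.
\end{proof}

\subsection{The threshold}
In the next two statements all parameters except $d$ and $M$ are fixed, and $d$ is sufficiently large. We take $N_g\ge C$ and $\Gamma=CN_g^\alpha$. Let $T$ be the least number of calls to $f$ with which a method with $M$ bits of memory finds an $\e$-solution of every problem in the class with probability at least $1/2$. The budget for calls to $g$ is any fixed $K(d)$ with $d\le K(d)\le e^{o(d)}$.

\begin{corollary}\label{cor}
Let $q\ge2$, $k=\lfloor q/2\rfloor$ and $N_f\le N_g$. Then
\[
T=\begin{cases}
\tilde\Theta(N_g),&Cd\log\Gamma\le M\le c\,d^{2k}N_g^{-\alpha},\\[2pt]
\tilde O(1+N_f),&M\ge Cd^{2k}\log\Gamma.
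\end{cases}
\]
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{th:upper}. For the lower bound, use Theorem~\ref{th:lower} with $N=\lfloor cN_g\rfloor$ and $L$ large. Its $f$ has degree $2k\le q$, so $D^qf$ is constant, and $f$ is admissible for every $L_{q,f}\ge0$.
\end{proof}

The second term in the minimum of Theorem~\ref{th:lower} is also sharp.

\begin{corollary}
Let $f$ range over convex polynomials of degree at most $2k$ with $\|D^{2k}f\|\le L$. If $C(d+d^{2k-2})\log\Gamma\le M\le c\,d^{2k}N_g^{-\alpha}$, then
\[
1+T=\tilde\Theta\left(1+\min\left\{N_g,\left(\frac{LR^{2k}}\e\right)^{\frac1{3k-1}}\right\}\right).
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. If the minimum is $N_g$, use Theorem~\ref{th:upper}(a) with $q=2k$ and $N_f=0$. Otherwise use part (b) with $q=2k-1$ and $L_{q,f}=L$.
\end{proof}

Uniform convexity, the other setting of \cite{kgd}, does not remove the obstacle. By Lemma~\ref{lem:inst}, $F-\frac\gamma2s^{p+1}$ is convex, and $\nabla^2(s^{p+1})\succeq(p+1)s^{p-1}I$. So before rescaling, the hard instance is uniformly convex of every degree $r\in[2,p+1]$, with a constant independent of $N$ and $d$.

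\section{Conclusion}
For $q\ge2$, separating the oracle complexities of a sum requires carrying order $d^{2\lfloor q/2\rfloor}$ bits between calls, and this amount suffices. It is the size of the highest even derivative of the rarely called summand. The order of the other summand does not affect the exponent. With less memory, or with shorter messages, no method saves more than logarithmic factors over calling both oracles at every step. First-order sliding is thus the only case in which a few vectors are enough.

Our bounds match in the dimension but not in their dependence on the accuracy, and we have not optimized $\alpha$. The exact trade-off when the number of calls is a fixed power of $d$ remains open.

\appendix
\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
Take $\xi\le\rho/4$. The substitution $y=(1-\tau)x_t+\tau u$ turns \eqref{sub} into a problem of the stated form, with $\lambda'=\mu\Lambda N^2$ and diameter at most $2\tau\rho$. The solution of \eqref{sub} lies within $2G/(\mu\Lambda)$ of $z_t$. So a value $\mu\le\max\{1,16G/(\Lambda\rho)\}$ is accepted, after $O(\log\Gamma)$ trials.

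Let $z(\mu)$ minimize the objective of \eqref{sub} over all of $Q$. For the accepted $\mu$, the solution of \eqref{sub} lies within $3\rho/4$ of $z_t$, so it equals $z(\mu)$.

If $\mu>1$, then $\mu/2$ was rejected, which implies $\|z(\mu/2)-z_t\|\ge\rho/4$. Put $A=z_t-z(\mu)$ and $B=z_t-z(\mu/2)$. The two optimality conditions and monotonicity of the subdifferential give $\la2A-B,B-A\ra\ge0$. Hence $2\|A\|^2+\|B\|^2\le3\|A\|\|B\|$, and so $\|B\|\le2\|A\|$. We conclude that
\begin{equation}\label{long}
\|z(\mu)-z_t\|\ge\rho/8\qquad\text{whenever }\mu>1\text{ is accepted.}
\end{equation}

Let $x^*$ minimize $\Phi$ on $Q$, and put $E_t=\Phi(x_t)-\Phi^*+\frac\Lambda2\|z_t-x^*\|^2$. The choice of $\Lambda$ gives $E_0\le2\Delta$. Write $y=(1-\tau)x_t+\tau z(\mu)$. Comparing $z(\mu)$ with $x^*$ in the strongly convex objective of \eqref{sub}, we get
\[
\Phi(y)+\frac{\mu\Lambda}2\left(\|z(\mu)-z_t\|^2+\|z(\mu)-x^*\|^2\right)
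\le(1-\tau)\Phi(x_t)+\tau\Phi^*+\frac{\mu\Lambda}2\|z_t-x^*\|^2.
\]
Up to errors $O(\xi)$, which may include rounding, $z_{t+1}=z(\mu)$ and $x_{t+1}=(1-1/\mu)x_t+y/\mu$. Divide the last inequality by $\mu$ and use convexity of $\Phi$ to obtain
\[
E_{t+1}\le E_t-\frac\tau\mu(\Phi(x_t)-\Phi^*)-\frac\Lambda2\|z(\mu)-z_t\|^2+C(G+\Lambda D)\xi.
\]
Choose $\xi=\Gamma^{-C}$ so that the error terms sum to at most $\Delta$. Then all the subtracted terms sum to at most $3\Delta$.

By \eqref{long}, each step with $\mu>1$ contributes at least $\Lambda\rho^2/128\ge\Delta/(128N)$. So there are at most $384N$ such steps, and at least $16N$ steps with $\mu=1$. The gaps at the latter steps sum to at most $3N\Delta$. The returned average therefore has gap at most $3\Delta/16$, and at most $\Delta/2$ after rounding.

Start with $\Delta=GD$ and halve it after each stage. Then $O(\log\Gamma)$ stages suffice. The stored objects are $x_t$, $z_t$, a running average, and counters that determine $\Delta$, $\Lambda$ and $\mu$. \qed

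\section{Finite precision}\label{app:bits}
The methods of Theorem~\ref{th:upper} nest at most four reductions, each given by Lemma~\ref{lem:env} or by \eqref{iter}. All feasible sets lie in the unit ball. By \eqref{size} and Lemma~\ref{lem:env}, all Lipschitz constants, strong convexity parameters and their inverses can be taken to be at most $\Gamma^{O(1)}$. Hence accuracy in value and accuracy in distance are polynomially related.

Lemma~\ref{lem:env} tolerates errors $\Gamma^{-C}$. So does \eqref{iter}: it contracts the gap by a constant factor, so an additive error in each step increases the final gap by at most a constant times that error. Choosing the accuracies from the outermost loop inward, we find that precisions $\xi\ge\Gamma^{-O(1)}$ suffice throughout.

Any subset of a ball of radius $\Gamma$ in an $n$-dimensional normed space contains a $\xi$-net of itself with at most $(3\Gamma/\xi)^n$ elements. We store each point as an element of such a net of its feasible set. That set is determined by the data stored in the outer loops. This takes $O(d\log\Gamma)$ bits per point.

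In method (b), a derivative of $f$ of order $j$ is stored in the same way, using the tensor norm, in $O(d^j\log\Gamma)$ bits. This changes the value and the Hessian of the model by $O(\xi)$ on the feasible set. The objective in \eqref{iter} was $N^2$-strongly convex, so it remains $N^2/2$-strongly convex, which is the value used in the proof of Theorem~\ref{th:upper}. The constant term of the model is not needed, and the counters take $O(\log\Gamma)$ bits.

\end{document}
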